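# Nearly Linear Is Not Enough: Memory and Query Lower Bounds for Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sutton et al. (2009) showed that a linear value function can be learned from independent transitions by gradient methods whose memory is linear in the number of features, $n$. We show that even a slight nonlinearity can make efficient learning of this kind impossible. Let the value function be exactly $\sigma(\theta^\top\phi)$, where $\sigma$ is a known Lipschitz link whose derivative is not a rational function. Examples are the logistic, softplus and rectified linear functions, and a leaky rectifier with slopes $0.99$ and $1$. For every such link we construct on-policy problems, with bounded weights and all but two features standard Gaussian, on which two kinds of learner cannot explain any fixed fraction of the variance of the value function. First, if the horizon $1/(1-\gamma)$ is at least $n^b$, for any fixed $b>0$, then every one-pass learner with $n^{1+b/3}$ bits of memory needs superpolynomially many transitions. Second, for every $c$ there is a fixed discount rate at which $\exp(\sqrt n/4)$ statistical queries of tolerance $n^{-c}$ do not suffice for large $n$. Both bounds are unconditional and allow arbitrary predictors, and the first extends to complete off-policy episodes. Yet polynomially many transitions determine the value function, and for monotone links Monte Carlo learns it in nearly linear memory. Some condition on the link beyond nonlinearity is needed, because $\log(1+y^2)$ is tractable.

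## 1. Motivation

The gradient temporal-difference algorithms of Sutton et al. (2009) were designed to learn from single transitions reliably, quickly, and with $O(n)$ memory. They do so for linear function approximation. Most applications use something else. Even the Go program in that paper originally passed its weighted sum through a logistic function (Silver, Sutton & Müller 2007), and was made linear for the experiments. It is natural to hope that a better objective function, or more auxiliary weights, would carry the same guarantees to nonlinear approximators, at least to those that are close to linear.

Several approaches have gone part of the way. Conventional TD can diverge with a nonlinear approximator, even on-policy (Tsitsiklis & Van Roy 1997). Maei et al. (2009) extended gradient TD to smooth approximators, but their methods may stop at a stationary point of unknown quality. Other guarantees apply to networks wide enough to behave linearly in their weights (Cai et al. 2019), or rely on reversibility of the chain or on the geometry of the approximator (Ollivier 2018; Brandfonbrener & Bruna 2020). Lower bounds have located difficulties elsewhere: in distribution shift (Wang, Foster & Kakade 2021; Foster et al. 2022), in control (Kane et al. 2022), and in exploration (Golowich, Moitra & Rohatgi 2024).

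In this paper we remove those difficulties. The policy is fixed, the transitions are on-policy, the features are whitened, and the value function is represented exactly by one unit with a known link function. We show that, for long horizons, neither a learner with nearly linear memory nor a statistical query learner is efficient, whenever the link is Lipschitz and its derivative is not rational. The link need not saturate or have a flat part, and its slope can be as nearly constant as we like. The bounds hold whatever objective function the learner uses.

The main idea is to add a weak circulating current to a reversible chain. No low-degree polynomial detects the current. The Bellman equation, however, contains the product of the current and $\sigma'$. If $\sigma'$ is not rational, we can shape this product to cancel every low-degree sign of the true weights in the rewards.

## 2. Value-function approximation with a link

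We consider a Markov reward process on a possibly continuous state space, with transition operator $P$, stationary distribution $d$, and discount rate $\gamma\in(0,1)$. Its value function satisfies
$$V=R+\gamma PV,$$
where $R(s)$ is the expected reward from state $s$. Each state has a feature vector $\phi\in\mathbb R^n$. As in Sutton et al. (2009), the data are independent transitions $(\phi,r,\phi')$. Their first states are drawn from $d$.

A *link* is a 1-Lipschitz function $\sigma:\mathbb R\to\mathbb R$ with $\sigma(0)=0$. Any Lipschitz function can be put in this form by shifting and scaling its output. We write
$$V_\theta=\sigma(\theta^\top\phi),\qquad \delta_\theta=r+\gamma\sigma(\theta^\top\phi')-\sigma(\theta^\top\phi).$$
We call a problem *regular* if $V=V_{\theta^*}$ for some $\|\theta^*\|\le2$, and
$$\mathbb E[\phi\phi^\top]=I,\qquad \|u^\top\phi\|_{L^8}\le2\|u\|\ \text{ for all }u,\qquad \|r\|_{L^8}\le4 .$$

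Our lower bounds make one assumption about the link.

**Assumption 1.** The derivative $\sigma'$ does not agree almost everywhere with a ratio of polynomials.

A bounded rational function has the same limit at $+\infty$ and $-\infty$. The assumption therefore holds for the rectifier, every nonlinear leaky rectifier, softplus, ELU and GELU. A nonzero rational function cannot decay exponentially, so it also holds for the logistic function and tanh. If it holds for $\sigma$, then it holds for $\sigma(ty)/t$ for every $t>0$, so small weights offer no escape. It fails for linear links and for arctan.

## 3. Objectives and learners

A learner knows $\sigma$, $\gamma$ and $n$, and outputs an arbitrary function $f$ of the features. Its error is $\mathrm{MSE}(f)=\mathbb E_d[(f-V)^2]$. The best constant has error $\mathrm{Var}(V)$. For $\varepsilon\in(0,1)$, we call $f$ *$\varepsilon$-useful* if
$$\mathrm{MSE}(f)\le(1-\varepsilon)\mathrm{Var}(V).$$

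We consider two kinds of learner. Both may be randomized.

A *streaming learner with $S$ bits* has $2^S$ memory states. It reads each transition once and chooses its next memory state by an arbitrary measurable rule, which may depend on time. Its output is chosen from its final memory state. Computation is unrestricted. Every method that stores $O(n)$ numbers of polylogarithmic precision is of this kind, with $S=n\,\mathrm{polylog}\,n$.

A *statistical query learner with tolerance $\eta$* (Kearns 1998) adaptively chooses functions $g(\phi,r,\phi')\in[-1,1]$. It receives their expectations with arbitrary errors of at most $\eta$. Its memory is unrestricted. This covers methods that follow bounded expected updates and tolerate small errors in them, whatever their objective function, auxiliary weights or network size.

## 4. Derivation of the hard problems

We first build a process with one real coordinate, and then hide that coordinate among many others.

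Let $N=\lfloor(1-\gamma)^{-1/2}\rfloor$ and $h=1/N$, so that
$$1-\gamma\le h^2\le4(1-\gamma).$$
A state is a pair $s=(i,z)\in\mathbb Z_N\times\mathbb R$. In the *base chain* $P_0$, the index $i'$ is uniform on $\{i-1,i,i+1\}$, and independently
$$z'=\sqrt{1-h^2}\,z+h\xi,\qquad \xi\sim\mathcal N(0,1).$$
Under its stationary distribution $d$, the index is uniform and $z$ is an independent standard Gaussian. For $\kappa\in(0,1]$, put
$$a_i=\kappa\cos(2\pi i/N),\qquad y=a_i+z,\qquad V(s)=\sigma(y).$$

A *reference law* is a distribution of $(s,r,s')$ in which $(s,s')$ is a stationary transition of the base chain, and the conditional distribution of $r$ depends only on $i$. We write $\mathbb E_0$ for its expectation.

**Lemma 1.** *Let $\sigma$ satisfy Assumption 1, and fix an integer $k\ge1$ and $\kappa\in(0,1]$. There are $C_0>0$ and $\gamma_0<1$ such that, for each $\gamma\in[\gamma_0,1)$, there are a reference law and a Markov reward process with stationary distribution $d$ for which the following hold.*

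*(i) The value function is $V$, and $\|r\|_{L^8}\le4$.*

*(ii) A stationary transition has density $L$ with respect to the reference law, where $|\log L|\le C_0h(1+|z|)$ and $\mathbb E_0[(L-1)^2]\le1$.*

*(iii) For every polynomial $p$ of total degree at most $k$,*
$$\mathbb E_0\big[(L-1)\,p(z,z')\mid i,i',r\big]=0 .$$

*Proof.* Constants in $O(\cdot)$ depend only on $\sigma$, $k$ and $\kappa$, and we take $h$ sufficiently small. Let $\mathcal P$ be the space of univariate polynomials of degree at most $k$, with any fixed norm. In the first two steps we use $(i,y)$ as coordinates for the state.

**Step 1: a circulation that polynomials do not detect.** Suppose we have smooth functions $\psi_i$, $i\in\mathbb Z_N$, supported in a bounded interval that does not depend on $h$, such that
$$\int\psi_i\,p=0\ \ (p\in\mathcal P),\qquad \|\psi_i'\|_\infty=O(h),\qquad \|\psi_i-\psi_{i-1}\|_\infty=O(h^2).\tag{1}$$
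Step 2 will choose them. Let $\chi_0(t)=\mathbf 1\{|t|\le h\}/(2h)$ and $\chi_1(t)=\mathrm{sign}(t)\chi_0(t)$. Define two difference operators,
$$\begin{aligned}
Af(j,u)&=\int\chi_0(t)\,[f(j+1,u+t)-f(j,u+t)]\,dt,\\
Bf(j,u)&=\int\chi_1(t)\,[f(j+1,u+t)+f(j,u+t)]\,dt,
\end{aligned}$$
and a signed measure $W$ on pairs of states by
$$\int f(s)g(s')\,dW=\sum_j\int\psi_j(u)\,[Af\cdot Bg-Bf\cdot Ag](j,u)\,du.\tag{2}$$
This is a discrete incompressible flow with stream function $\psi$, in the spirit of Arakawa (1966).

Because $A1=B1=0$, both marginals of $W$ vanish. Next, take $f$ and $g$ to be monomials in $y$, each supported on a single index, with degrees summing to at most $k$. The bracket in (2) then lies in $\mathcal P$, so the integral is zero by (1). Thus, for each pair $(i,i')$, the measure $W$ annihilates all polynomials in $(z,z')$ of total degree at most $k$.

We now bound $W$. Let $e_j(i)=\mathbf 1\{i=j+1\}-\mathbf 1\{i=j\}$. The density of $W$ at $(i,y,i',y')$ is
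$$\sum_j\int\psi_j(u)\Big[e_j(i)|e_j(i')|\,\chi_0(y-u)\chi_1(y'-u)-|e_j(i)|e_j(i')\,\chi_1(y-u)\chi_0(y'-u)\Big]du.\tag{3}$$
This would vanish if $\psi$ were constant. Indeed, the substitution $u\mapsto y+y'-u$ gives
$$\int\chi_1(y-u)\chi_0(y'-u)\,du=-\int\chi_0(y-u)\chi_1(y'-u)\,du,$$
and checking the cases $i'=i$ and $i'=i\pm1$ gives
$$\sum_j\big[e_j(i)|e_j(i')|+|e_j(i)|e_j(i')\big]=0.$$
We may therefore replace $\psi_j(u)$ in (3) by $\psi_j(u)-\psi_i(y)$. Only $j\in\{i-1,i\}$ and $|u-y|\le h$ contribute, and there this difference is $O(h^2)$. The products of kernels have absolute integral at most $1/(2h)$. Hence the density is $O(h)$.

On the support of $W$ we have $i'\in\{i-1,i,i+1\}$, $y=O(1)$ and $|y'-y|\le2h$. It follows that $z=O(1)$ and $\xi=O(1)$ there. A stationary base transition has density $\frac1{3Nh}\varphi(z)\varphi(\xi)$, where $\varphi$ is the standard Gaussian density. As $Nh=1$, this is bounded below on the support of $W$.

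So $W$ has a density $F$ relative to the base transition law, with $F=O(h)$ and $F=0$ outside a fixed bounded range of $z$. We define
$$P(s,ds')=(1+F(s,s'))\,P_0(s,ds').$$
The marginals of $W$ vanish, so $P$ is a Markov kernel with stationary distribution $d$.

**Step 2: cancelling the signal in the expected reward.** Set $R=V-\gamma PV$. We will choose $\psi$ so that, for some numbers $m_i$,
$$\mathbb E[R\,p(y)\mid i]=m_i\,\mathbb E[p(y)\mid i]\qquad(p\in\mathcal P).\tag{4}$$
Define linear functionals on $\mathcal P$ by
$$G_i(p)=\mathbb E[p(y)\mid i],\qquad \rho_i(p)=\mathbb E[(V-\gamma P_0V)\,p(y)\mid i].$$

We claim that $\|\rho_i\|=O(h^2)$. Take $\|p\|\le1$ and write $\tilde p(z)=p(a_i+z)$. Replacing $\gamma$ by 1 costs $O(h^2)$. The Gaussian step is self-adjoint and multiplies the Hermite polynomial $H_j$ by $(1-h^2)^{j/2}$. Moving this step onto $\tilde p$ and then dropping it also costs $O(h^2)$. What remains is a constant multiple of a second difference, with spacing $h$, of the function
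$$t\mapsto\mathbb E\big[\tilde p(z)\,\sigma(\kappa\cos(2\pi t)+z)\big].$$
This function has a bounded second derivative, because derivatives can be moved onto $\tilde p\varphi$. The claim follows.

Next, $G_i(p)=\bar p(a_i)$, where $\bar p(a)=\mathbb E[p(a+z)]$ is a polynomial with the same leading term as $p$. For $N>2k$,
$$\frac1N\sum_iG_i(p)G_i(q)=\int_0^1\bar p(\kappa\cos2\pi t)\,\bar q(\kappa\cos2\pi t)\,dt.$$
This is an inner product on $\mathcal P$ that does not depend on $N$. Let $p_*$ represent the functional $N^{-1}\sum_i\rho_i$ in this inner product, and set $m_i=G_i(p_*)$. Then $m_i=O(h^2)$ and $\sum_i(m_iG_i-\rho_i)=0$. The partial sums
$$J_i=\sum_{j=1}^i(m_jG_j-\rho_j)$$
are therefore well defined for $i\in\mathbb Z_N$, and
$$\|J_i\|=O(h),\qquad\|J_i-J_{i-1}\|=O(h^2).\tag{5}$$

We now use Assumption 1. It implies that the $2k+2$ functions $u^l$ and $u^l\sigma'(u)$, $0\le l\le k$, are linearly independent as distributions. So there are smooth, compactly supported functions $\zeta_0,\dots,\zeta_k$ with
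$$\int\zeta_j(u)u^l\,du=0,\qquad\int\zeta_j(u)u^l\sigma'(u)\,du=\mathbf 1\{j=l\}\qquad(0\le l\le k).$$

Since $V$ depends only on $y$, we have $AV=0$ and $BV=h\sigma_h'$, where
$$\sigma'_h(u)=h^{-2}\int_0^h[\sigma(u+t)-\sigma(u-t)]\,dt.$$
Here $|\sigma_h'|\le1$, and $\sigma'_h\to\sigma'$ almost everywhere as $h\to0$. By dominated convergence, the matrix with entries $\gamma\int\zeta_j\,(\chi_0*u^l)\,\sigma_h'$ tends to the identity. Its inverse is thus bounded for small $h$. Hence there is a unique $\psi_i$ in the span of the $\zeta_j$ such that
$$\gamma\int\psi_i\,(\chi_0*p)\,\sigma_h'=J_i(p)\qquad(p\in\mathcal P).$$
The map from $J_i$ to $\psi_i$ is linear, uniformly bounded, and the same for all $i$. So (5) implies (1).

Apply (2) with $g=V$, and with $f$ equal to $p(y)$ at index $i$ and zero elsewhere. This gives
$$\gamma\int f(s)V(s')\,dW=h\,[J_{i-1}(p)-J_i(p)].$$
Index $i$ has probability $h$, so
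$$\mathbb E[R\,p(y)\mid i]=\rho_i(p)+J_i(p)-J_{i-1}(p)=m_iG_i(p).$$
This proves (4). The Lipschitz property of $\sigma$ and the bounds on $F$ also give
$$|R(s)|\le O(h)(1+|z|).\tag{6}$$

**Step 3: the reward distribution.** Equation (4) controls the mean reward, and we must extend this control to its whole distribution. Let $\lambda(r)=e^{-|r|}/2$, and put
$$K(s,r)=\frac{\lambda(r-R(s))}{\lambda(r)},\qquad K_j(i,r)=\mathbb E_z\big[K((i,z),r)H_j(z)\big].$$
We have $|\log K|\le|R|$. By (6), $K_0=1+O(h)$ and $K_j=O(h)$ for $1\le j\le k$, uniformly in $i$ and $r$. For these $j$, using (4),
$$\int K_j\lambda\,dr=\mathbb E[H_j]=0,\qquad\int rK_j\lambda\,dr=\mathbb E[RH_j\mid i]=0.\tag{7}$$

Choose bounded functions $\omega_1,\dots,\omega_k$, supported in $[-1,1]$, with $\mathbb E[\omega_jH_l]=\mathbf 1\{j=l\}$ for $0\le l\le k$. Set
$$\tilde K(s,r)=K(s,r)-\sum_{j=1}^kK_j(i,r)\,\omega_j(z).$$
Given $s$, draw $(r,s')$ from
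$$\big[\tilde K(s,r)+F(s,s')\big]\,\lambda(r)\,dr\,P_0(s,ds').$$
The bracket is $1+O(h)$ on a fixed bounded range of $z$ and equals $K$ outside it, so it is positive. By (7), the next state has distribution $P(s,\cdot)$ and the reward has mean $R(s)$. Since $V\in L^2(d)$ satisfies the Bellman equation, it is the value function.

For the reference law, give the reward the density $K_0(i,r)\lambda(r)$. Then $L=(\tilde K+F)/K_0$, and (ii) follows from the bounds above.

For (iii), the function $\tilde K-K_0$ is orthogonal to $H_0,\dots,H_k$ for each $(i,r)$, and $\mathbb E_0[p(z,z')\mid z]$ is a polynomial of degree at most $k$. The contribution of $F$ vanishes by Step 1.

Finally, the stationary reward density is $(1+O(h))\lambda$. Its eighth moment is $(1+O(h))\,8!<4^8$, which completes (i). □

We now hide the coordinate $z$, using the hidden-direction construction of Diakonikolas, Kane and Stewart (2017). States become pairs $(i,x)$ with $x\in\mathbb R^{n-2}$, and
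$$\phi=\big(\sqrt2\cos(2\pi i/N),\ \sqrt2\sin(2\pi i/N),\ x\big).$$
For a unit vector $v$, *problem $v$* runs the process of Lemma 1 on $(i,v^\top x)$. In the directions orthogonal to $v$ it runs independent copies of the base Gaussian chain. Its value function is
$$V_v=\sigma(a_i+v^\top x),$$
so $\theta^*=(\kappa/\sqrt2,0,v)$. In stationarity, $x$ is standard Gaussian and independent of $i$. For $N>8$, the moments of $u^\top\phi$ up to order eight are at most those of $\mathcal N(0,\|u\|^2)$. Thus every problem $v$ is regular.

Extend the reference law by running the base Gaussian chain in all directions. This law does not depend on $v$. Relative to it, problem $v$ has density
$$L_v=L(i,v^\top x,r,i',v^\top x').$$

The construction has a simple meaning for the projected Bellman error. The value function of the reference process depends only on $i$. By (iii), in every problem $v$ its TD error is uncorrelated with all polynomials of degree at most $k$ in the features. It therefore has zero projected Bellman error even for this much larger feature set, although it ignores $x$ entirely.

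From now on, let $\sigma_0^2=\mathrm{Var}(\sigma(z))\in(0,1]$ and take $\kappa=\varepsilon\sigma_0/4$. We draw $v$ uniformly from the unit sphere. For functions of $v$, the norms $\|\cdot\|_1$, $\|\cdot\|_2$ and the inner product $\langle\cdot,\cdot\rangle$ refer to this probability measure.

**Lemma 2.** *Let $\tau\in(0,1)$ and $\nu=2\exp(-(n-2)\tau^2/2)$.*

*(i) For every nonnegative square-integrable function $w$ of $v$,*
$$\mathbb E_0\Big[\big(\mathbb E_v[w(v)(L_v-1)]\big)^2\Big]\le\tau^{k+1}\|w\|_1^2+\nu\|w\|_2^2.$$

*(ii) We have $\mathrm{Var}(V_v)\ge\sigma_0^2/2$. If $\tau\le\varepsilon^2\sigma_0^2/576$, then any fixed predictor is $\varepsilon$-useful on a set of directions of measure at most $\nu/\tau$.*

*Proof.* We use two standard facts. First, for fixed $v'$, the event $|v^\top v'|>\tau$ has probability at most $\nu$. Together with $w(v)w(v')\le(w(v)^2+w(v')^2)/2$, this gives
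$$\mathbb E_{v,v'}\big[w(v)w(v')|v^\top v'|^j\big]\le\tau^j\|w\|_1^2+\nu\|w\|_2^2.\tag{8}$$
Second, let $Z$ and $Z'$ be jointly Gaussian standard vectors with cross-covariance $tI$. If $g$ is orthogonal to all polynomials of degree less than $j$, then its Hermite expansion gives $|\mathbb E[g(Z)g(Z')]|\le|t|^j\mathbb E[g^2]$.

For (i), write $x'=\sqrt{1-h^2}\,x+h\xi$ and condition on $(i,i',r)$. Apply the second fact to $(v^\top x,v^\top\xi)$ and $(v'^\top x,v'^\top\xi)$. Lemma 1 gives
$$|\mathbb E_0[(L_v-1)(L_{v'}-1)]|\le|v^\top v'|^{k+1},$$
and (8) completes the proof of (i).

For (ii), let $\Delta_v=V_v-\mathbb E[V_v\mid i]$, and let $\sigma_1$ be its norm in $L^2(d)$. This norm does not depend on $v$. By the Lipschitz property, $\sigma_1\ge\sigma_0-\kappa\ge3\sigma_0/4$, and
$$\sigma_0^2/2\le\sigma_1^2\le\mathrm{Var}(V_v)\le\sigma_1^2+\kappa^2\le(1+\varepsilon/2)\sigma_1^2.$$
If $f$ is $\varepsilon$-useful for $v$, then $\|f-V_v\|_{L^2(d)}\le(1-\varepsilon/4)\sigma_1$. Since $\mathbb E[V_v\Delta_v]=\sigma_1^2$ and $\mathbb E[V_v^2]\le2$, it follows that
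$$\mathbb E[f\Delta_v]\ge\varepsilon\sigma_1^2/4,\qquad\|f\|_{L^2(d)}\le3.$$
Suppose these directions have measure $m>0$. The average of $\Delta_v$ over them has norm at least $\varepsilon\sigma_1^2/12$. By the second fact and (8) with $j=1$, its squared norm is at most $\sigma_1^2(\tau+\nu/m)$. Hence $\tau+\nu/m\ge\varepsilon^2\sigma_0^2/288\ge2\tau$, so $m\le\nu/\tau$. □

## 5. Proof of the memory lower bound

This section shows that nearly linear memory is incompatible with polynomial sample complexity.

**Theorem 1** (Memory lower bound). *Let the link $\sigma$ satisfy Assumption 1, and fix $b,c>0$ and $\varepsilon\in(0,1)$. For all sufficiently large $n$ and every $\gamma$ with $0<1-\gamma\le n^{-b}$, there is a distribution over regular problems, each with $\mathrm{Var}(V)\ge\sigma_0^2/2$, with the following property. Every streaming learner with $S\le n^{1+b/3}$ bits that reads $T\le n^c$ transitions outputs an $\varepsilon$-useful predictor with probability at most $\varepsilon$.*

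The proof adapts the truncation and high-moment method of Raz (2017) and Garg, Raz and Tal (2018). Garg et al. (2021) showed, for noisy parities, that a weaker signal in each sample gives a stronger memory bound. A recent preprint (arXiv:2612.42591) also extends this method through moments of likelihood ratios.

*Proof.* Let $\beta=\min(b,1)/16$, and choose $k$ with $\beta(k+1)>2c$. For large $n$, Lemma 1 applies, and we use problem $v$ with $v$ uniform. Set
$$\tau=n^{-\beta},\qquad\Lambda=\exp(n^{1-2\beta}/8),\qquad q=\frac{n^{b/2}}{2C_0},\qquad\eta^2=\tau^{k+1}+\nu\Lambda^2.$$
Then $\nu\le6\Lambda^{-4}$ and $T\eta\to0$. For large $n$ we also have $q\ge2$, and
$$q\,|\log L_v|\le1+|v^\top x|.\tag{9}$$

Let $M_t$ be the memory state after $t$ transitions, and let $\pi_t$ be its distribution under the reference law. We track a capped likelihood ratio for $M_t$. Put $\ell_0=1$ and, for memory states $u$ with $\pi_{t+1}(u)>0$,
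$$\tilde\ell_{t+1}(u,v)=\mathbb E_0[\ell_t(M_t,v)L_v\mid M_{t+1}=u],\qquad\ell_{t+1}=\min(\tilde\ell_{t+1},\Lambda),$$
where $L_v$ is evaluated at transition $t+1$. By induction, $\pi_t(u)\tilde\ell_t(u,v)$ is at most the probability that $M_t=u$ in problem $v$. Probability mass is lost only through the cap. We will show that little is lost.

Fix a nonnegative function $g$ of $v$ with $\|g\|_2\le1$, and let
$$Y_t=1+\langle\ell_t(M_t,\cdot),g\rangle,\qquad\tilde Y_t=1+\langle\tilde\ell_t(M_t,\cdot),g\rangle.$$
Given $M_t$, put $w=\ell_t(M_t,\cdot)g/Y_t$ and $G=\mathbb E_v[w(v)(L_v-1)]$. Then
$$\tilde Y_{t+1}=\mathbb E_0[Y_t(1+G)\mid M_{t+1}].\tag{10}$$
Since $\|w\|_1\le1$ and $\|w\|_2\le\Lambda$, Lemma 2(i) gives $\mathbb E_0[G^2\mid M_t]\le\eta^2$.

The quantity $1+|G|$ is at most a convex combination of 1 and the numbers $1+|L_v-1|\le e^{|\log L_v|}$. By Jensen's inequality and (9),
$$\mathbb E_0[(1+|G|)^{2q}\mid M_t]\le\mathbb E[e^{2(1+|z|)}]\le2e^4<11^2.$$
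The inequality $(1+|G|)^q\le1+q|G|(1+|G|)^q$ and Cauchy–Schwarz now give
$$\mathbb E_0[(1+|G|)^q\mid M_t]\le1+11q\eta.$$
Apply Jensen's inequality to (10), and use $Y_0\le2$ and $Y_t\le\tilde Y_t$. For large $n$ and all $1\le t\le T$, we obtain
$$\mathbb E_0[\tilde Y_t^q]\le2^qe^{11q\eta T}\le3^q.\tag{11}$$

This holds for every fixed $g$. Given $t$ and $u$, choose $g$ of unit norm and proportional to $\tilde\ell_t(u,\cdot)$. Then (11) implies
$$\pi_t(u)\,\|\tilde\ell_t(u,\cdot)\|_2^q\le3^q.$$
Summing over the $2^S$ memory states and using $q\ge2$ gives
$$\mathbb E_0\|\tilde\ell_t(M_t,\cdot)\|_2^2\le9\cdot4^{S/q}.$$
Because $\tilde\ell-\min(\tilde\ell,\Lambda)\le\tilde\ell^2/\Lambda$, the total mass lost, averaged over $v$, is at most $9T\,4^{S/q}/\Lambda$. This tends to zero, since
$$S/q\le2C_0n^{1-b/6}=o(n^{1-2\beta}).$$

The remaining mass has density at most $\Lambda$ relative to a distribution in which the output is independent of $v$. By Lemma 2(ii), it contributes at most $\Lambda\nu/\tau$ to the probability of success. This also tends to zero. All these bounds are uniform in $\gamma$ and in the learner. □

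Independent transitions give a learner no way to use eligibility traces or multi-step returns. With off-policy data, the lower bound holds even when these are available.

Given one of our problems, form an undiscounted episodic task as follows. Add to the state a visible counter in $\{0,\dots,D-1\}$, where $D=\lceil(\log_2n)^2\rceil$. An episode starts with $s\sim d$ and an independent uniform counter. There are two actions:

- *Quit* ends the episode with zero reward.
- *Go* decreases a positive counter by one, with zero reward and no change in $s$. If the counter is zero, it makes a transition of the original process and collects its reward. The episode then ends with probability $1-\gamma$, and otherwise continues from $s'$ with counter $D-1$.

The target policy always chooses *go*. Its value function is $V(s)$, and its expected episode length is at most $D/(1-\gamma)$. The behavior policy chooses each action with probability one half. Thus importance ratios are at most 2, and the features have the same distribution under both policies.

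**Corollary 1.** *Theorem 1 also holds for these episodic tasks when the learner reads $T$ complete behavior episodes, one at a time, in place of $T$ transitions.*

*Proof.* An episode contains a second transition of the original process only if it contains more than $D$ consecutive *go* actions. This happens in some episode with probability at most $T2^{-D}=o(1)$. Otherwise, each episode can be generated from one independent transition and fresh randomness. This simulation can be made part of the learner's update rule, with no extra memory. If the output depends on the counter, averaging over the counter does not increase its error. The probability of success therefore still tends to zero. □

A behavior episode reveals a full transition of the original process with probability at least $\gamma/(2D)$. So the positive results for transitions in Section 7 carry over to these tasks with a polylogarithmic loss.

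## 6. Proof of the query lower bound

For statistical query learners we need no limit on memory, and the discount rate need not depend on $n$.

**Theorem 2** (Query lower bound). *Let the link $\sigma$ satisfy Assumption 1, and fix $c>0$ and $\varepsilon\in(0,1)$. There is $\gamma_0<1$ such that, for all $\gamma\in[\gamma_0,1)$ and all sufficiently large $n$, there is a distribution over regular problems, each with $\mathrm{Var}(V)\ge\sigma_0^2/2$, with the following property. For some valid way of answering queries, every learner that makes at most $\exp(\sqrt n/4)$ queries of tolerance $n^{-c}$ outputs an $\varepsilon$-useful predictor with probability at most $\varepsilon$.*

*Proof.* We use the correlation argument of Feldman et al. (2017). Take $k=\lceil8c\rceil$ and $\tau=n^{-1/4}$, so that $\nu\le6e^{-\sqrt n/2}$. Answer each query with its reference expectation whenever that answer is valid, and with its true expectation otherwise.

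Fix a query $g$. Suppose the directions with $\mathbb E_0[g(L_v-1)]>n^{-c}$ have measure $m>0$, and let $w$ be their indicator divided by $m$. By Cauchy–Schwarz and Lemma 2(i),
$$n^{-2c}\le\tau^{k+1}+\nu/m.$$
For large $n$ this gives $m\le2\nu n^{2c}$. The same bound holds for $-g$.

Now fix the learner's randomness and run it on reference answers. This determines a sequence of queries and a predictor, none of which depends on $v$. The actual run is identical except on a set of directions of measure at most $4\nu n^{2c}e^{\sqrt n/4}$. By Lemma 2(ii), the fixed predictor is useful on a set of measure at most $\nu/\tau$. Both quantities tend to zero. □

In particular, no statistical query learner can succeed with query count and inverse tolerance bounded by $C(\gamma)n^{c}$ for a fixed $c$, however fast $C(\gamma)$ grows.

## 7. Tractable cases

To locate the source of the difficulty, we compare the lower bounds with four cases in which polynomially many samples suffice. The first two use familiar arguments (Bhandari, Russo & Singal 2018; Kakade et al. 2011).

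**Theorem 3.** *The following hold for all regular problems, with absolute constants in $O(\cdot)$.*

*(a) (Linear link or short horizon.) If $\sigma'\ge\mu>\gamma$ almost everywhere, then $n$ weights and $T$ transitions give expected MSE $O(\sqrt{n/T}/(\mu-\gamma))$.*

*(b) (Monte Carlo.) If $\sigma$ is nondecreasing, then $n$ weights and $T$ independent on-policy returns give expected MSE $O(\sqrt{n/T}/(1-\gamma))$.*

*(c) (A nonlinear exception.) If $\sigma(y)=\log(1+y^2)$, then $n^2$ weights and $T$ transitions give expected MSE $O\big(n^{1/2}(1-\gamma)^{-1/2}T^{-1/4}\big)$.*

*(d) (Unrestricted learners.) For every link and every $\varepsilon\in(0,1)$, a sample of $O\big(\frac{n}{(1-\gamma)^2\varepsilon^2}\log\frac2{(1-\gamma)\varepsilon}\big)$ transitions gives MSE at most $\varepsilon$ with probability at least $0.9$.*

*In (a)–(c), $O(\log(nT/(1-\gamma)))$ bits per weight suffice.*

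*Proof.* For the first three parts we use projected updates $\theta_{t+1}=\mathrm{Proj}(\theta_t+\alpha g_t)$ on a convex set of diameter $O(1)$ containing $\theta^*$. Suppose $\mathbb E\|g_t\|^2\le G^2$, and take $\alpha=1/(G\sqrt T)$. Expanding $\|\theta_{t+1}-\theta^*\|^2$ and summing gives the usual bound (Zinkevich 2003),
$$\frac1T\sum_t\mathbb E[g_t^\top(\theta^*-\theta_t)]=O(G/\sqrt T).\tag{12}$$
Storing each iterate at the stated precision, and projecting it when read, preserves this bound. We output the iterate at a uniformly random time. Below, $e$ is $V$ minus the current prediction, and $e'$ is its value at the next state.

(a) Use $g=\delta_\theta\phi$ on the ball of radius 2. Regularity gives $G=O(\sqrt n)$. With $u=(\theta^*-\theta)^\top\phi$, we have $eu\ge\mu u^2$ and $|e|\le|u|$. By stationarity,
$$\mathbb E[g^\top(\theta^*-\theta)]=\mathbb E[(e-\gamma e')u]\ge(\mu-\gamma)\mathbb E[u^2]\ge(\mu-\gamma)\mathbb E[e^2].$$

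(b) Replace $\delta_\theta$ by the return minus $V_\theta$. Now $G=O(\sqrt n/(1-\gamma))$, and the expected inner product is $\mathbb E[eu]\ge\mathbb E[e^2]$.

(c) Predict $\log(1+\phi^\top\Theta\phi)$, where $\Theta$ is positive semidefinite with trace at most 4. The true parameter is $\Theta^*=\theta^*\theta^{*\top}$. With $\delta$ the TD error of this prediction, use
$$g=\frac{\delta\,\phi\phi^\top}{1+\phi^\top\Theta\phi}.$$
Then $G=O(n)$ in the Frobenius norm, and the expected inner product with $\Theta^*-\Theta$ is $\mathbb E[(e-\gamma e')(\exp(e)-1)]$.

The function $\Psi(e)=\exp(e)-e$ is convex, so $(e-e')\Psi'(e)\ge\Psi(e)-\Psi(e')$. The right side has mean zero. The expected inner product is therefore at least
$$(1-\gamma)\,\mathbb E[e(\exp(e)-1)]\ge(1-\gamma)\,\mathbb E\frac{e^2}{1+|e|}.$$
Regularity gives $\mathbb E[e^2(1+|e|)]=O(1)$. By Cauchy–Schwarz, $(\mathbb E[e^2])^2=O\big(\mathbb E[e^2/(1+|e|)]\big)$, and (12) gives the result.

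(d) Take an $\eta$-net of the ball of radius 2, of size at most $(5/\eta)^n$. For each pair of net points, estimate
$$Q(\theta,\bar\theta)=\mathbb E[\delta_\theta(V_{\bar\theta}-V_\theta)].$$
Each integrand has variance $O(1)$. Median-of-means estimates from $O(n\eta^{-2}\log(5/\eta))$ transitions are therefore all accurate to $\eta$, with probability at least $0.9$. Output the net point $\hat\theta$ whose largest estimate over $\bar\theta$ is smallest.

Let $\theta_0$ be a net point within $\eta$ of $\theta^*$. Then $|Q(\theta_0,\bar\theta)|\le8\eta$ for all $\bar\theta$, so $Q(\hat\theta,\theta_0)\le10\eta$. With $e=V-V_{\hat\theta}$,
$$(1-\gamma)\mathbb E[e^2]\le\mathbb E[(e-\gamma e')e]=Q(\hat\theta,\theta^*)\le Q(\hat\theta,\theta_0)+8\eta\le18\eta.$$
Choose $\eta=(1-\gamma)\varepsilon/18$. □

Part (a) covers the identity link at every discount rate. It also covers the leaky rectifier with slopes $0.99$ and $1$ when $\gamma<0.99$, so a long horizon is necessary for lower bounds as general as ours. Part (c) shows that Theorem 1 would be false if Assumption 1 were replaced by nonlinearity alone: take $1-\gamma=n^{-b}$ with $b>3$.

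## 8. Conclusion

We have shown that learning from independent transitions with nearly linear memory and polynomially many samples is impossible, at polynomial horizons, for every Lipschitz link whose derivative is not rational. The same holds for learning from complete off-policy episodes. Statistical query learners are inefficient as well, whatever their memory. These are worst-case results, and they apply to any class of approximators, such as a multilayer network, that can represent one such unit with arbitrary bounded weights. For monotone links, the same problems are easy given on-policy returns, so the cost comes from having to bootstrap.

Two questions remain open. We have not determined how fast the exponent in Theorem 2 grows with the horizon. We also have not classified the links with rational derivative: linear links and $\log(1+y^2)$ are tractable, but we do not know whether arctan is.
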